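# Structural Convexity of Stochastic Programs with Bilevel Recourse: A Polynomial Criterion for Strictly Convex Quadratic Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage stochastic programs whose second stage contains a follower with a strictly convex quadratic objective and $q$ linear inequality constraints. Which convex costs of the leader give a convex expected recourse function, however decisions and random data enter the follower's right-hand sides and linear cost? We show that these are exactly the costs which are monotone with respect to a certain cone, and that for them the follower's complementarity constraint can be deleted. Although the response may have $2^q$ pieces, the cone is always a subspace plus a simplicial cone with at most $q$ generators. It can be computed in polynomial time, without a rank condition on the inequalities. Verifying convexity becomes coNP-hard if the follower's objective is linear, or if the first-stage set and the technology matrix are prescribed.

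**Key-words:** Stochastic programming with recourse, bilevel structure, convexity, parametric quadratic programming, linear complementarity.

# 1 Introduction

This paper deals with stochastic programs in which a second decision maker, the follower, reacts to the leader after the uncertainty has been observed. Gaivoronski and Werner [GW07, Theorem 13] showed that a second-stage follower with a quadratic objective and linear *equality* constraints can be absorbed into an ordinary convex recourse problem. They noted that *inequalities* introduce a complementarity constraint, and they left open how convexity of the recourse function could then be verified.

Their reduction works for all technology matrices, recourse matrices and distributions. We call convexity of this kind *structural*, and we ask how much of it survives: given a follower with inequalities, what is the set of leader costs with structurally convex recourse? Convexity imposes a condition at every boundary between two segments of the response, so one expects a description of exponential size. We show that for strictly convex quadratic followers linear equations and at most $q$ monotonicity conditions suffice, and we compute them in polynomial time.

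Known results point towards intractability. Deciding convexity is NP-hard for quartic polynomials [AOPT13], and every piecewise polynomial is the value function of a polynomial bilevel problem with convex lower level [BLPV24]. Patriksson and Wynter [PW99] give sufficient conditions for convexity of stochastic programs with equilibrium constraints. Otherwise, nonconvex recourse is usually approximated [BR22] or solved to stationarity [LC22].

The closest work belongs to complementarity theory. Mangasarian [Man76] and Cottle and Pang [CP78] identified linear complementarity problems which can be solved as linear programs. The underlying hidden Z-matrices were related to so-called $n$-step vectors in [PC85, ML89]; see also [CPS92]. In toric geometry, convexity of a piecewise linear function can be tested on the minimal non-faces of a fan, provided that the fan carries a strictly convex such function [Bat91, CR09]. If our cone of admissible linear costs has interior points and the inequalities are independent, its description essentially follows from these ideas, and we claim no novelty for that case.

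In general the cone has no interior points, and the corresponding $q$ tests accept nonconvex problems. Our main contribution is the treatment of this case by merging groups of constraints. To our knowledge, neither the simplicial structure nor a polynomial algorithm was known in this generality.

Section 2 determines the cone. Section 3 applies it to two-stage problems, gives a test for prescribed recourse matrices with generic linear costs, and proves the hardness results. Section 4 works through an example, and Section 5 contains conclusions.

# 2 Notations and deterministic results

The follower's response $z(p)\in\mathbb R^m$ to the parameter $p=(d,e,b)$ solves

$$\min_z\ \{\tfrac12 z^THz+d^Tz \mid Ez=e,\ Az\ge b\}, \tag{1}$$

where $A$ has the rows $A_1,\dots,A_q$.

**Assumption 1** *The matrix $H$ is symmetric and positive definite. The matrix $E$ has full row rank or is absent.*

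Norms, projections and orthogonality in $\mathbb R^m$ refer to $\langle z,z'\rangle=z^THz'$. Let $z^0(p)$ solve (1) without the inequalities; it is linear in $p$. Let $a_j\in\ker E$ be the vector with $\langle a_j,z\rangle=A_jz$ on $\ker E$, and put

$$a(\lambda)=\sum_j\lambda_ja_j,\qquad M=(\langle a_i,a_j\rangle)_{ij},\qquad \beta(p)=b-Az^0(p).$$

The Karush Kuhn Tucker conditions of (1) read

$$z=z^0(p)+a(\lambda),\qquad \lambda\ge0,\qquad s=M\lambda-\beta(p)\ge0, \tag{2}$$

$$\lambda^Ts=0. \tag{3}$$

Hence $z(p)=z^0(p)+\zeta(\beta(p))$, where $\zeta(\beta)$ is the point of least norm in $\{z\mid\langle a_j,z\rangle\ge\beta_j\ \forall j\}$. The map $\zeta$ is continuous, piecewise linear and positively homogeneous. Its domain $\mathcal B$ is a polyhedral cone containing the negative orthant.

The notations $a(\cdot)$, $M$ and $\zeta$ make sense for any finite family $a=(a_j)$, and we use them in this generality.

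**Definition 1** *Let $\Delta(a)=\{\delta\mid\max\{\delta_j,(M\delta)_j\}\ge0\ \forall j\}$. The defect cone $K(a)$ is the convex cone generated by the vectors $a(\delta)$, $\delta\in\Delta(a)$. Its dual is $N(a)=\{c\mid c^Tk\ge0\ \forall k\in K(a)\}$.*

Since $\Delta(a)$ is a finite union of polyhedral cones, $K(a)$ is polyhedral. It contains the defect cone of every subfamily, as $\delta$ may be extended by zeros. If $a$ splits into mutually orthogonal subfamilies, $K(a)$ is the sum of their defect cones.

Throughout, $D$ denotes a diagonal matrix with positive diagonal entries $D_j$.

**Proposition 2** *The vectors $a(\delta)$, $\delta\in\Delta(a)$, are exactly the differences $a(\lambda)-\zeta(\beta)$ with $\lambda\ge0$ and $M\lambda\ge\beta$. For $c\in\mathbb R^m$ and $\gamma_j=c^Ta_j$, the following are equivalent:*

1. *$c\in N(a)$,*
2. *$c^T\zeta$ is convex on $\mathcal B$,*
3. *$v(D):=(D+M)^{-1}\gamma\ge0$ for every $D$.*

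**Proof.** Let $\lambda\ge0$ and $s=M\lambda-\beta\ge0$, and let $(\lambda^*,s^*)$ be a complementary solution for $\beta$. Then $\delta=\lambda-\lambda^*$ satisfies $M\delta=s-s^*$. Since $\lambda_j^*=0$ or $s_j^*=0$ for each $j$, we have $\delta\in\Delta(a)$.

Conversely, let $\delta\in\Delta(a)$. The negative parts $\delta^-$ and $(M\delta)^-$ are a complementary solution for $\beta=M\delta^--(M\delta)^-$. Moreover $M\delta^+\ge\beta$, and $a(\delta)=a(\delta^+)-\zeta(\beta)$.

Statement 1 therefore says that

$$c^T\zeta(\beta)=\min\{\gamma^T\lambda\mid\lambda\ge0,\ M\lambda\ge\beta\},\qquad\beta\in\mathcal B, \tag{4}$$

which implies 2. If 2 holds, then $c^T\zeta$ is subadditive. With the unit vectors $e_j$, write $\beta=\sum_j\lambda_jMe_j+\sum_js_j(-e_j)$. Since $\zeta(Me_j)=a_j$ and $\zeta(-e_j)=0$, we obtain $c^T\zeta(\beta)\le\gamma^T\lambda$, and thus (4).

The vector $\delta=(D+M)^{-1}e_i$ lies in $\Delta(a)$ because $D\delta+M\delta\ge0$. As $c^Ta(\delta)=v_i(D)$, statement 1 implies 3.

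Finally, assume 3. For $v=v(D)$ we have $v^TDv=c^Ta(v)-\|a(v)\|^2\le C$ with $C$ independent of $D$. Given $\delta\in\Delta(a)$, put $I=\{j\mid\delta_j\ge0\}$. Choose $D_j=1/\varepsilon$ on $I$ and $D_j=\varepsilon$ elsewhere. Since $(M\delta)_j\ge0$ outside $I$,

$$\gamma^T\delta=v^T(D+M)\delta\ \ge\ \sum_{j\in I}v_j(M\delta)_j+\sum_{j\notin I}D_jv_j\delta_j .$$

The factors $v_j$ in the first sum and $D_jv_j$ in the second lie in $[0,\sqrt{C\varepsilon}]$. Letting $\varepsilon\to0$ gives 1. ■

By statement 2, positive rescaling of the $a_j$ does not change $K(a)$. We call a family *connected* if the graph joining distinct indices $i,j$ with $M_{ij}\ne0$ is connected.

**Proposition 3** *Assume that $a$ is connected, $c\in N(a)$ and $\gamma\ne0$. Then all components of $(I+M)^{-1}\gamma$ are positive.*

**Proof.** Suppose that $v_i(I)=0$. By Cramer's rule, $\det(D+M)\,v_i(D)$ is affine in each $D_j$, and it is nonnegative by Proposition 2. A nonnegative affine function on $(0,\infty)$ with a zero vanishes identically. Changing one $D_j$ at a time gives $v_i(D)=0$ for all $D$.

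Take a shortest path $P=(j_0,\dots,j_l)$ from $j_0=i$ to the set $\{j\mid\gamma_j\ne0\}$; possibly $l=0$. Fix $D_j=1$ on $P$ and let the other entries tend to infinity. Then $v_P(D)\to(I+M_P)^{-1}\gamma_P$, where $M_P$ is the principal submatrix. This submatrix is tridiagonal, and only the last entry of $\gamma_P$ is nonzero. Hence

$$v_i(D)\to(-1)^l\gamma_{j_l}\,\frac{M_{j_0j_1}\cdots M_{j_{l-1}j_l}}{\det(I+M_P)}\ne0,$$

a contradiction. ■

We now construct candidate generators of $K(a)$. Project each $a_i$ on the cone generated by the other members, and write the residual as

$$g_i=a_i-\sum_{j\ne i}n_{ji}a_j,\qquad n_{ji}\ge0 .$$

Any choice of the coefficients is allowed. With $n_{ii}=0$, define

$$\Lambda=I-(n_{ji}),\qquad S=M\Lambda,\qquad Z=\Lambda+S=(I+M)\Lambda, \tag{5}$$

$$\mathcal T=\Big\{t\ge0\ \Big|\ Zt\le0,\ \sum_it_i=1\Big\}. \tag{6}$$

Thus $g_i=a(\Lambda e_i)$ and $S_{ji}=\langle a_j,g_i\rangle$. The optimality conditions of the projection give

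$$\Lambda_{ji}\le0,\qquad S_{ji}\le0,\qquad\Lambda_{ji}S_{ji}=0\qquad(j\ne i).$$

So $\Lambda e_i\in\Delta(a)$ and $g_i\in K(a)$.

A matrix with nonpositive off-diagonal entries is called a Z-matrix. By the Perron–Frobenius theory [BP94], its smallest real eigenvalue exists, depends continuously on the matrix and has a nonnegative eigenvector. If this eigenvalue is positive, the inverse is nonnegative.

**Proposition 4** *Assume that $a$ is connected.*

1. *If $\mathcal T$ is empty and the $a_j$ are linearly independent, then the $g_i$ are linearly independent and generate $K(a)$.*
2. *If $\mathcal T$ is empty and the $a_j$ are dependent, or if $Zt\ne0$ for some $t\in\mathcal T$, then $K(a)=\operatorname{span}(a)$.*
3. *Let $t$ be a vertex of $\mathcal T$ with $Zt=0$ and support $B$, and let $L_B=\operatorname{span}\{g_i\mid i\in B\}$. Then $|B|\ge2$, $L_B\subseteq K(a_B)$, and $L_B$ is orthogonal to all $a_j$, $j\notin B$. Either $L_B=\operatorname{span}(a_B)$, in which case $K(a)=\operatorname{span}(a)$, or $\operatorname{span}(a_B)$ is an orthogonal sum $L_B\oplus\mathbb Ru$, where $u\neq0$ satisfies*

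$$(D+M_B)^{-1}\mu\ge0\quad\text{for all }D,\qquad\mu=(\langle u,a_j\rangle)_{j\in B}. \tag{7}$$

**Proof.** If $\mathcal T$ is empty, the smallest real eigenvalue of $Z$ is positive, since otherwise its normalized eigenvector would lie in $\mathcal T$. In particular, $\Lambda$ is then nonsingular.

1\. The $g_i$ are independent because $\Lambda$ is nonsingular. For the rest we adapt the least element argument of [CP78]. Let $\lambda\ge0$ and $s=M\lambda-\beta\ge0$. The polyhedron $\{t\ge0\mid\Lambda t\le\lambda,\ St\le s\}$ contains $0$. It is bounded, since a recession direction would give a point of $\mathcal T$.

Let $t$ maximize $\sum_it_i$ on it. If $(\lambda-\Lambda t)_i$ and $(s-St)_i$ were both positive, we could increase $t_i$, because $\Lambda$ and $S$ are Z-matrices. So $(\lambda-\Lambda t,\ s-St)$ is a complementary solution for $\beta$, and $a(\lambda)-\zeta(\beta)=\sum_it_ig_i$. Proposition 2 gives the claim.

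2\. By duality it suffices to show that $\gamma=0$ for every $c\in N(a)$. Suppose otherwise, so that $v=(I+M)^{-1}\gamma>0$ by Proposition 3. If $t\in\mathcal T$ and $Zt\ne0$, we obtain the contradiction

$$0\le\sum_it_i\,c^Tg_i=\gamma^T\Lambda t=v^TZt<0 .$$

Now let $\mathcal T$ be empty and $M$ singular. The Z-matrices $\varepsilon\Lambda+S=(\varepsilon I+M)\Lambda$ are nonsingular for all $\varepsilon>0$. Their smallest real eigenvalue is positive for $\varepsilon=1$, hence for all $\varepsilon>0$. Therefore $\Lambda^{-1}\varepsilon(\varepsilon I+M)^{-1}\ge0$.

As $\varepsilon\to0$, this matrix tends to $\Lambda^{-1}$ times the Euclidean projector on $\ker M$. A nonzero row of the limit is a vector $\kappa\ge0$ with $M\kappa=0$, so $a(\kappa)=0$. Then $\kappa^Tv=\kappa^T(I+M)v=\kappa^T\gamma=0$, contradicting $v>0$.

3\. From $Zt=0$ we get $\Lambda t=0$. Since $\Lambda$ has unit diagonal, $|B|\ge2$. For $j\notin B$, all terms of $(Zt)_j=\sum_{i\in B}(\Lambda_{ji}+S_{ji})t_i$ are nonpositive. Hence $\Lambda_{ji}=S_{ji}=0$ for $i\in B$. It follows that these $g_i$ belong to $K(a_B)$ and are orthogonal to $a_j$. As $\sum_{i\in B}t_ig_i=0$ with positive coefficients, $L_B\subseteq K(a_B)$.

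Since $t$ is a vertex, every solution of $Zt'=0$ supported in $B$ is a multiple of $t$. So the principal submatrix $\Lambda_B$ has kernel $\mathbb Rt_B$, and $L_B$ has codimension at most one in $\operatorname{span}(a_B)$. If the codimension is zero, $a_B$ is orthogonal to all other members. Connectedness then gives $a_B=a$, and $K(a)=\operatorname{span}(a)$.

Otherwise choose $u\ne0$ in $\operatorname{span}(a_B)$ orthogonal to $L_B$. Then $\mu\ne0$ and $\mu^T\Lambda_B=0$. Thus $(D+M_B)^{-1}\mu$ is a nonzero left null vector of the Z-matrix

$$D\Lambda_B+S_B=(D+M_B)\Lambda_B,$$

whose kernel is $\mathbb Rt_B$. The matrix $-(D\Lambda_B+S_B)\operatorname{diag}(t_B)$ has zero row sums and nonnegative off-diagonal entries, so it generates a finite Markov chain. Its one-dimensional left kernel is spanned by a stationary distribution.

Consequently $(D+M_B)^{-1}\mu$ is either nonnegative or nonpositive. Being nonzero and continuous in $D$, it has the same sign for all $D$. Replacing $u$ by $-u$ if necessary gives (7). ■

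In the last case, the whole group $B$ acts on the other constraints like a single constraint.

**Proposition 5** *Assume that a family $a$ has a subfamily $a_B$ such that*

1. *$\operatorname{span}(a_B)$ is an orthogonal sum $L_B\oplus\mathbb Ru$, where $u\ne0$ satisfies (7),*
2. *$L_B\subseteq K(a_B)$, and $L_B$ is orthogonal to all $a_j$, $j\notin B$.*

*Let $a'$ arise from $a$ by replacing $a_B$ with the single vector $u$. Then $K(a)=L_B+K(a')$.*

**Proof.** Every $c\in N(a)$ vanishes on $L_B$. By duality, it suffices to show that a vector $c$ vanishing on $L_B$ lies in $N(a)$ if and only if it lies in $N(a')$.

Normalize $\|u\|=1$ and write $a_j=\mu_ju+l_j$ with $l_j\in L_B$ for $j\in B$. Let $M^L$ be the Gram matrix of the $l_j$. Let $R$ denote the remaining indices, and put $\rho=(\langle u,a_j\rangle)_{j\in R}$. Then

$$M_B=M^L+\mu\mu^T,\qquad M_{BR}=\mu\rho^T,\qquad\gamma_B=(c^Tu)\mu .$$

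For given $D$, put $w=(D_B+M^L)^{-1}\mu$ and $D_0=1/(\mu^Tw)>0$. Since $(D_B+M_B)w=(1+\mu^Tw)\mu$, condition (7) shows that $w\ge0$. Also $w\ne0$.

The linear system of Proposition 2 for $a'$ with weights $(D_0,D_R)$ is

$$(D_0+1)v_0+\rho^Tv_R=c^Tu,\qquad\rho v_0+(D_R+M_R)v_R=\gamma_R .$$

Given its solution, set $v_B=D_0v_0w$. Then $\mu^Tv_B=v_0$ and $(D_B+M^L)v_B=D_0v_0\mu$. Substitution shows that $(D+M)(v_B,v_R)=\gamma$. So the solution for $a$ is nonnegative exactly when the solution for $a'$ is.

It remains to check that $D_0$ takes every positive value. Let $D_B=\varepsilon I$. Then $\mu^Tw\to0$ as $\varepsilon\to\infty$. Writing $u=a_B(\kappa)$, we have $M^L\kappa=0$ and $\mu^T\kappa=1$. So $\mu$ has a nonzero component in $\ker M^L$, and $\mu^Tw\to\infty$ as $\varepsilon\to0$. Proposition 2 completes the proof. ■

**Algorithm 1: Find the defect cone.**

Step 0. (Initialisation) Declare $a_1,\dots,a_q$ active. Set $L=\{0\}$ and $\Gamma=\emptyset$.

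Step 1. (Component) If no vector is active, stop. Otherwise choose a connected component of the active family.

Step 2. (Projections) Form (5) and (6) for this component. If $\mathcal T$ is nonempty, find a vertex $t$ and its support $B$.

Step 3. (Generators) If $\mathcal T$ is empty and the component is linearly independent, add its residuals $g_i$ to $\Gamma$, deactivate the component and go to Step 1.

Step 4. (Merging) If $\mathcal T$ is nonempty, $Zt=0$ and $L_B\ne\operatorname{span}(a_B)$, find $u\ne0$ in $\operatorname{span}(a_B)$ orthogonal to $L_B$ with $(I+M_B)^{-1}\mu\ge0$. For rational data, scale it to a primitive integer vector. Replace $a_B$ by $u$, add $L_B$ to $L$ and go to Step 1.

Step 5. (Elimination) In all other cases, add the span of the component to $L$, deactivate the component and go to Step 1.

**Theorem 6** *Suppose that Assumption 1 holds. Then Algorithm 1 stops after at most $q$ passes with a subspace $L$ and a linearly independent set $\Gamma=\{k_1,\dots,k_r\}$ orthogonal to $L$, such that*

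$$K(a)=L+\operatorname{cone}(k_1,\dots,k_r),\qquad\dim L+r=\operatorname{rank}M\le q. \tag{8}$$

*For rational $H$, $E$ and $A$ it runs in polynomial time.*

**Proof.** Each pass reduces the number of active vectors. By Propositions 4 and 5, each pass preserves two properties:

- $K(a)=L+\operatorname{cone}(\Gamma)+K(\text{active family})$.
- $\Gamma$ is independent, and $\operatorname{span}(a)$ is the orthogonal sum of $L$, $\operatorname{span}(\Gamma)$ and the span of the active family.

This proves (8).

A pass needs linear algebra, a vertex of one polytope and at most $q$ convex quadratic programs. All are computable in polynomial time [Sch86, KTK79]. It remains to bound the encoding length of the vectors created by repeated merging.

For a set $J$ of active vectors, let $a^J$ consist of the original vectors which belong to $J$ or have been merged into its members. We claim that $K(a^J)=L^J+K(J)$ for a subspace $L^J$ orthogonal to $J$. This holds initially. After a merging step it needs checking only when $u\in J$. There it follows by applying Proposition 5 to $(J\setminus\{u\})\cup a_B$.

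In particular, $K(a^{\{u\}})=L^{\{u\}}+\mathbb R_+u$. By Definition 1 and the standard size bound for generators of rational cones [Sch86, Chapter 10], this cone has generators whose length is polynomial in the original data. Some of them form a basis of $L^{\{u\}}$. The vector $u$ is a positive multiple of the component orthogonal to $L^{\{u\}}$ of one further generator. Hence the primitive integer vector on its ray has polynomial length. ■

**Remark 7** If $M$ is nonsingular, Cramer's rule gives

$$\det(D+M)\,v_i(D)=\sum_{J\ni i}\Big(\prod_{j\notin J}D_j\Big)\det(M_J)\,(M_J^{-1}\gamma_J)_i .$$

This is the representation of ridge regression as an average of subset regressions [LC76]. Together with the limits $D_j\to0$ or $\infty$, it shows that $c\in N(a)$ exactly when $M_J^{-1}\gamma_J\ge0$ for all index sets $J$. This is the $n$-step condition of [PC85, ML89] with zeros allowed everywhere. Theorem 6 decides it in polynomial time for every rational symmetric positive definite matrix.

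# 3 Stochastic two-stage problems with follower inequalities

Let $x\in\mathbb R^n$, $n\ge1$, collect the first-stage decisions, and let $y$ be the leader's recourse decision. Consider

$$Q(x,\omega)=\min_{y\in Y}F\big(x,y,z(h(\omega)+Tx+Wy)\big),\qquad x\in X. \tag{9}$$

**Assumption 2** *The function $F$ is finite and jointly convex on the whole space.*

We call the data $(X,Y,T,W,h)$ *admissible* if $X$ and $Y$ are nonempty, convex and compact, $h(\omega)$ is bounded and absolutely continuously distributed, and the follower's problem is feasible for all $x\in X$, $y\in Y$ and $\omega$. The recourse is *structurally convex* if $\mathbb E_\omega Q(\cdot,\omega)$ is convex on $X$ for all admissible data.

**Theorem 8** *Suppose that Assumptions 1 and 2 hold, and let $L,k_1,\dots,k_r$ be given by Algorithm 1. Then the following are equivalent:*

1. *the recourse is structurally convex,*
2. *every function $F(x,y,\cdot)$ is constant along $L$ and nondecreasing along $k_1,\dots,k_r$,*
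3. *for all $x,y$ and all feasible $p$, the minimum of $F(x,y,z)$ subject to (2) alone equals $F(x,y,z(p))$.*

*For rational data these statements can be decided in polynomial time if $F$ is quadratic or a maximum of listed affine functions.*

**Proof.** By (8), statement 2 means that $F(x,y,z+k)\ge F(x,y,z)$ for all $k\in K(a)$. Every $z$ satisfying (2) lies in $z(p)+K(a)$ by Proposition 2. Thus 2 implies 3.

Under 3, $Q(x,\omega)$ is the partial minimum of a convex function over a set which is jointly convex in $(x,y,z,\lambda)$. This gives 1.

Suppose that 2 fails. Then $F$ has a point of differentiability $(\bar x,\bar y,\bar z)$ with $c=\nabla_zF(\bar x,\bar y,\bar z)\notin N(a)$. Indeed, subgradients of a finite convex function are convex combinations of limits of gradients [Roc70, Theorem 25.6]. If all their $z$-components were in $N(a)$, the subgradient inequality would give 2.

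By Proposition 2 and continuity, there are points $\beta^0\pm\beta^1$ in the interior of $\mathcal B$ with

$$2c^T\zeta(\beta^0)>c^T\zeta(\beta^0+\beta^1)+c^T\zeta(\beta^0-\beta^1).$$

Take $Y=\{\bar y\}$ and $X=\{\bar x+\varepsilon\theta e_1\mid|\theta|\le1\}$. Let the follower's parameter be

$$p=\big(-H\bar z,\ E\bar z,\ A\bar z+\varepsilon(\beta^0+\theta\beta^1)\big),$$

which is affine in $x$. The response is $\bar z+\varepsilon\zeta(\beta^0+\theta\beta^1)$, so the cost is

$$F(\bar x,\bar y,\bar z)+\varepsilon\big[\theta\,\partial_{x_1}F(\bar x,\bar y,\bar z)+c^T\zeta(\beta^0+\theta\beta^1)\big]+o(\varepsilon).$$

For small $\varepsilon$, convexity fails strictly at $\theta=-1,0,1$. Adding to $p$ a random vector uniformly distributed on a sufficiently small ball preserves both feasibility and this strict inequality. Hence 1 fails.

For the last assertion, test the directions $k_i$ and both signs of a basis of $L$. A quadratic $F$ is nondecreasing along $k$ exactly when the affine function $k^T\nabla_zF$ is a nonnegative constant. A maximum of affine functions is nondecreasing along $k$ exactly when each of them is. ■

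**Remark 9**

1. Extend $k_1,\dots,k_r$ and a basis of $L$ to a basis of $\mathbb R^m$. The coordinates of $z(p)$ along the added vectors are linear in $p$, and those along the $k_i$ are convex. Statement 2 is then the elementary rule for composing a monotone convex function with convex functions. After one linear change of coordinates, this rule therefore accounts for *all* structurally convex recourse.
2. For $q=0$, statement 2 is void, in agreement with [GW07, Theorem 13].
3. Sufficiency holds scenario by scenario, so $F,H,E,A,T,W$ may be random. One may also add connecting constraints $G_i(x,y,z)\le0$ with convex functions satisfying statement 2. Replacing a solution of (2) by $z(p)$ increases none of these functions.

A particular recourse matrix may give convexity even when statement 2 fails. We examine this for linear costs and arbitrary linear connecting constraints:

$$Q(h)=\min\{f^Ty+c^Tz\mid y\ge0,\ W_1y+V_1z=h_1,\ z=z(h_2+Wy)\}.$$

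Here $h=(h_1,h_2)$, and $Q(h)=+\infty$ if the problem is infeasible. Eliminating $z$ by (2) shows that $Q(h)$ is a linear function plus $\varphi(\hat h)$, where

$$\varphi(\hat h)=\min\{\eta^Tw\mid Gw=\hat h,\ w=(y,\lambda,s)\ge0,\ \lambda^Ts=0\}, \tag{10}$$

$$\hat h=\big(h_1-V_1z^0(h_2),\ \beta(h_2)\big),\qquad\eta^Tw=f^Ty+c^T\big(z^0(Wy)+a(\lambda)\big),$$

$$Gw=\big(W_1y+V_1(z^0(Wy)+a(\lambda)),\ M\lambda-s-\beta(Wy)\big).$$

The map $h\mapsto\hat h$ is onto, so $Q$ is convex exactly when $\varphi$ is.

**Theorem 10** *Suppose that Assumption 1 holds and that $\Pi=\{\pi\mid G^T\pi\le\eta\}$ is nonempty.*

1. *$Q$ is convex if and only if deleting $\lambda^Ts=0$ changes no value of (10).*
2. *$Q$ is convex if, for each $i$, no point of $\Pi$ makes the inequalities belonging to $\lambda_i$ and $s_i$ both tight. If the $a_j$ are independent, this test by $q$ linear programs is also necessary for all $(f,c)$ outside a finite union of hyperplanes.*
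3. *If $Q$ is finite and continuous and $\xi$ is an integrable random vector, then $h\mapsto\mathbb E\,Q(h+\xi)$ is convex on the whole space if and only if $Q$ is.*

**Proof.** 1. The relaxed value is convex. Conversely, a convex $\varphi$ is subadditive by homogeneity. Unit vectors satisfy the complementarity constraint, so for all $w\ge0$ we have $\varphi(Gw)\le\sum_jw_j\varphi(Ge_j)\le\eta^Tw$.

2\. If the test is passed, complementary slackness forces every optimal solution of the relaxation to satisfy $\lambda^Ts=0$.

For necessity, consider the finitely many minimal linear dependences $\kappa=(\kappa_y,\kappa_\lambda,\kappa_s)$ among the columns of $G$, up to scaling. The columns of $s$ are independent, so $\kappa_y\ne0$ or $a(\kappa_\lambda)\ne0$. Hence $\eta^T\kappa=0$ defines a proper hyperplane of costs $(f,c)$. Outside these hyperplanes, the columns tight at any $\pi\in\Pi$ are independent.

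If the columns of $\lambda_i$ and $s_i$ are both tight at some $\pi$, the sum $w$ of the two corresponding unit vectors is the unique relaxed optimum for $\hat h=Gw$. It is not complementary. The minimum in (10) is attained whenever it is finite, so $\varphi(Gw)>\eta^Tw$. By statement 1, $Q$ is not convex.

3\. Homogeneity and continuity give $|Q(h)|\le C|h|$. By dominated convergence, $\theta^{-1}\mathbb E\,Q(\theta h+\xi)\to Q(h)$ as $\theta\to\infty$. A pointwise limit of convex functions is convex. The converse is immediate. ■

The polynomial criterion depends on both the curvature of the follower's objective and the freedom of its right-hand side.

**Theorem 11** *Let the leader have a linear cost and no recourse decision. Then each of the following problems is coNP-hard:*

1. *deciding whether $\mathbb E_\omega Q(\cdot,\omega)$ is convex on a given polytope $X$ for given $T$, with $H=I$ and one uniformly distributed random parameter,*
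2. *deciding whether $b\mapsto c^Tz(b)$ is convex on $\mathbb R^q$, where $z(b)$ solves a linear program $\min\{d^Tz\mid Az\ge b\}$ which has a unique solution for every $b$.*

**Proof.** We reduce from Partition [GJ79]. Let $w_1,\dots,w_n$ be positive integers with sum $2\nu$. We may assume that $w_j<\nu$ for all $j$. In both constructions, convexity holds exactly when no subset has sum $\nu$.

1\. Let $X=\{x\in[-1,1]^n\mid w^Tx=0\}$, and let $\omega$ be uniform on $[1/8,3/8]$. The leader's cost is $-z_0$. The follower minimizes $\frac12\sum_{j=0}^nz_j^2$ subject to

$$z_j\ge x_j\quad(j=1,\dots,n),\qquad z_0-\sum_{j=1}^nw_jz_j\ge\omega-\nu .$$

The variable $z_0$ equals the multiplier of the last constraint. So $z_0\ge0$, with equality exactly when $\sum_jw_jx_j^+\le\nu-\omega$.

On $X$ this sum equals $\frac12\sum_jw_j|x_j|$ and is maximal at a vertex. At a vertex at most one coordinate differs from $\pm1$, and therefore all $w_jx_j$ are integers. If no partition exists, the sum is at most $\nu-\frac12$, and $Q\equiv0$. If $x\in\{\pm1\}^n$ describes a partition, the expected cost is negative at $\pm x$ and zero at $0$, so it is not convex.

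2\. The follower minimizes $(\nu+\frac12)z_0+\sum_jw_jz_j$ subject to $z_j+z_0\ge b_j$ and $z_j\ge b_j'$ for $j=1,\dots,n$. The leader's cost is $(\nu-\frac12)z_0+\sum_jw_jz_j$. Put $\tau=b-b'$ and

$$\psi_\pm(z_0)=(\nu\pm\tfrac12)z_0+\sum_jw_j(\tau_j-z_0)^+ .$$

The follower chooses $z_0$ to minimize $\psi_+$ and sets $z_j=b_j'+(\tau_j-z_0)^+$. The slopes of $\psi_+$ pass from negative to positive and never vanish, so the response is unique. The leader pays $w^Tb'+\phi(\tau)$, where $\phi(\tau)=\psi_-(z_0)$ is positively homogeneous.

If no partition exists, the slopes of $\psi_+$ and $\psi_-$ have equal signs. Then $\phi(\tau)=\min\psi_-$ is convex.

If a subset $J$ has sum $\nu$, then

$$\phi(\mathbf 1_J)=\nu,\qquad\phi(\mathbf 1)=\nu-\tfrac12,\qquad\phi(-e_j)=0,$$

with the responses $z_0=0$, $1$ and $0$, respectively. Since $\mathbf 1_J=\mathbf 1+\sum_{j\notin J}(-e_j)$, the function $\phi$ is not subadditive and hence not convex. ■

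# 4 Numerical example

## 4.1 Model formulation

The following example, computed exactly, shows why merging is needed. The follower minimizes $\frac12(z_1^2+z_2^2+z_3^2)$ subject to

$$z_1+z_2\ge b_1,\qquad z_2\ge b_2,\qquad-z_1+z_2\ge b_3,\qquad z_2+z_3\ge b_4 .$$

## 4.2 Computation and results

The first pass gives

$$g_1=(1,0,0),\qquad g_2=0,\qquad g_3=(-1,0,0),\qquad g_4=(0,0,1).$$

The four tests $c^Tg_i\ge0$ thus accept the cost $F=z_3$. However, take $b=(0,\ x+\omega,\ 0,\ 2)$ with $x\in[0,1]$ and $\omega$ uniform on $[0,1]$. Then $z_3=2-\max\{1,x+\omega\}$, and the expected recourse $1-x^2/2$ is strictly concave.

Algorithm 1 finds the vertex $t=\frac14(1,2,1,0)$ with $Zt=0$. It sets $L=\mathbb R(1,0,0)$ and merges the first three constraints into $u=(0,1,0)$. For the family $(u,a_4)$, the second pass gives

$$Z=\begin{pmatrix}3/2&-1\\-1/2&2\end{pmatrix}.$$

The column sums are positive, so $\mathcal T$ is empty. The generators are $k_1=(0,\frac12,-\frac12)$ and $k_2=(0,0,1)$, whence

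$$N(a)=\{c\mid c_1=0,\ c_2\ge c_3\ge0\}.$$

A convex cost therefore gives structurally convex recourse exactly when it depends on the response only through $z_2$ and $z_2+z_3$ and is nondecreasing in both.

# 5 Conclusions

For a strictly convex quadratic follower, we determined all finite convex leader costs which give structurally convex recourse. They are described by a subspace and at most $q$ independent directions, computable in polynomial time. For these costs the bilevel second stage is an explicit convex program, which extends the reduction of [GW07] to inequality constraints. With a linear follower, or with a prescribed first-stage set and technology matrix, verification is coNP-hard.

Two questions remain open. For prescribed recourse matrices, our test is proved necessary only for independent inequalities and generic linear costs, and we have not determined the complexity of the other cases. Also, several followers playing a Nash game lead to a nonsymmetric matrix $M$, to which our merging argument does not apply.
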